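# STABILITY AS AN OPTIMALITY CONDITION FOR ANALYTIC PROGRAMMING WITH LINEAR CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

We consider the problem of minimizing a real analytic function $U$ subject to $Hx\geqq h$. With it we associate the mechanical system having potential $U$, an analytic mass matrix and frictionless walls. We prove that a Kuhn–Tucker point which is not a local minimum point is Lyapunov unstable, however degenerate it is, under every impact law that does not increase the energy. Hence an isolated Kuhn–Tucker point is a local minimum point if and only if it is stable. The same holds for analytic inequality constraints with independent gradients. Non-strict local minima are not treated.

## Introduction

For a quadratic program the second order necessary conditions are also sufficient, as Majthay [12] found (see also Contesse [3]). He observed that for a general program second derivatives leave a gap. The functions $\pm x^{2k}$ show that no fixed number of derivatives closes it. There is, however, an older candidate for a complete criterion. The Kuhn–Tucker conditions are the conditions of equilibrium of a mechanical system with one-sided constraints [16]. One may therefore ask whether the minima are exactly the stable equilibria.

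The state of this question is the following.

(1) A strict local minimum point is stable. This is the Lagrange–Dirichlet theorem, and it remains true under one-sided constraints [11].

(2) The converse fails for smooth potentials, as the classical example $e^{-1/x^2}\cos(1/x)$ shows. For analytic potentials without constraints it is a problem going back to Lyapunov. Kozlov and others obtained instability under assumptions on the leading Taylor terms, by constructing asymptotic motions [9]. Palamodov [14] approached the general case through auxiliary vector fields; see also [2]. A recent preprint [18] resolves the unconstrained problem for a class of definable potentials, which need not be analytic.

These converse theorems do not cover inequality constraints. When an active constraint has a vanishing multiplier, nearby motions may leave the wall and strike it again infinitely often, so there is no linear variational equation. Replacing the walls by a penalty does not settle the matter, since the equilibrium moves and the radius of escape depends on the penalty parameter.

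In this paper we prove that every Kuhn–Tucker point of an analytic program with linear constraints which is not a local minimum point is unstable. No strict complementarity, isolation or condition on the Taylor expansion is required. To our knowledge this was not known for constrained problems. In the unconstrained case the conclusion is that of [18], which also works with curves parametrized by a radial variable and with the residual of their equation of motion.

The proof has two parts. First we construct a formal escaping motion by repeated constrained minimization. The control of its exponents is in the spirit of [7]. Along this motion the problem reduces to a family of quadratic programs whose forms are bounded below on the cone appearing in Majthay's theorem. We then show that all true motions follow the formal one. Since the forms are only copositive, they cannot be diagonalized for this purpose. We use instead a vector field, as Palamodov did, and obtain it from a Lipschitz stratification [13, 15].

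## Analytic programming

Let $H$ be an $m$ by $n$ matrix with rows $H_i$, and let $\mathcal H=\{x\mid Hx\geqq h\}$. We suppose that equality constraints have been eliminated, so that $Hx>h$ for some $x$. Let the function $U$ and the symmetric positive definite matrix $M(x)$ be real analytic near $x^*\in\mathcal H$. The program is

$$\min U(x),\qquad x\in\mathcal H. \tag{1}$$

The energy is $E(x,v)=\tfrac12v^{\mathrm T}M(x)v+U(x)$. Time is denoted by $\tau$, and a dot means $d/d\tau$.

A *motion* from the state $(x_0,v_0)$ is a Lipschitz curve $x(\tau)\in\mathcal H$, $\tau\geqq\tau_0$, with $x(\tau_0)=x_0$ and the following property. There are finite nonnegative measures $\mu_i$, supported on $\{\tau\mid H_ix(\tau)=h_i\}$, such that for almost all $\tau$

$$M(x)\dot x=M(x_0)v_0+\int_{\tau_0}^{\tau}\Big(\tfrac12\nabla_x\big(\dot x^{\mathrm T}M(x)\dot x\big)-\nabla U(x)\Big)d\tau'+\sum_iH_i^{\mathrm T}\mu_i([\tau_0,\tau]), \tag{2}$$

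$$E(x,\dot x)\leqq E(x_0,v_0). \tag{3}$$

This includes the usual elastic and inelastic frictionless impact laws [1].

Motions exist from every state, for as long as they remain near $x^*$. To see this, replace the walls by the potential $\sum_i(h_i-H_ix)_+^2/2\varepsilon$. Conservation of energy bounds the velocities. Testing the equation with a direction that enters all active half-spaces bounds the total wall force. Helly's theorem then gives a limit as $\varepsilon\to0$ (compare [17]).

The constant curve $x^*$ is a motion exactly when $x^*$ is a Kuhn–Tucker point. Such a point is *stable* if, for every $\delta>0$, all motions from states sufficiently near $(x^*,0)$ remain within distance $\delta$ of $x^*$.

**Theorem.** *(a) Suppose that $x^*$ is not a local minimum point of (1). Then there is $\delta>0$ such that every neighbourhood of $(x^*,0)$ contains a state $(x_0,v_0)$, with $x_0\in\mathcal H$ and $E(x_0,v_0)<U(x^*)$, from which every motion reaches distance $\delta$ from $x^*$ in finite time.*

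*(b) An isolated Kuhn–Tucker point of (1) is a local minimum point if and only if it is stable.*

**Proof.** A local minimum point which is an isolated Kuhn–Tucker point is a strict one, and is then stable by (3). Thus (b) follows from (a). The proof of (a) requires some notation and six lemmas.

We may take $x^*=0$, $U(0)=0$ and $M(0)=I$. We discard the inactive constraints, so that $\mathcal H=\{x\mid Hx\geqq0\}$. Put $\Sigma=\mathcal H\cap\{|x|=1\}$. The minimum of $U$ on $t\Sigma$ is a subanalytic function of $t$ and is negative for arbitrarily small $t$. It therefore equals $-ct^p(1+o(1))$, with $c>0$ and a rational $p\geqq1$. Changing the unit of time, we make $c=\tfrac12$. We write

$$k=\tfrac p2,\qquad V(\theta)=t^{-p}U(t\theta),\qquad D=t\frac d{dt},\qquad \chi(\gamma)=(\gamma+1)(\gamma+k).$$

Let $\mathbb K$ be the ordered field of convergent real Puiseux series in $t>0$. The least exponent occurring in $f$ is $\operatorname{ord}f$. Thus $f=O(t^\gamma)$ means $\operatorname{ord}f\geqq\gamma$, and $f=o(t^\gamma)$ means $\operatorname{ord}f>\gamma$. A *definable* subset of $\mathbb K^d$ is the germ at $t=0+$ of a globally subanalytic family of subsets of $\mathbb R^d$. We use two standard facts.

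- The field $\mathbb K$ is an elementary extension of the real field with restricted analytic functions [5]. Hence existence of minimizers, Taylor's formula, smooth cell decomposition and the dimension theory of definable sets [4] are available over $\mathbb K$.
- If $f(\kappa,t)$ is globally subanalytic, then $\operatorname{ord}f(\kappa,\cdot)$ takes only finitely many values as the real parameter $\kappa$ varies [6].

Define $\Gamma$ by $u^{\mathrm T}\Gamma(x)[v]=u^{\mathrm T}(\partial_vM)v-\tfrac12v^{\mathrm T}(\partial_uM)v$. Away from the walls, (2) reads $M\ddot x+\Gamma[\dot x]+\nabla U=0$. Consider a curve $y=t\theta(t)$ traversed according to $\dot t=t^k\sqrt{s(t)}$, and put $\eta=(D+1)\theta$. Then

$$\dot y=t^k\sqrt s\,\eta,\qquad M(y)\ddot y+\Gamma(y)[\dot y]=t^{p-1}G,$$

where

$$G=M(t\theta)\big(s(D+k)\eta+\tfrac12(Ds)\eta\big)+ts\,\Gamma(t\theta)[\eta]. \tag{4}$$

For a triple $z=(\theta,a,w)\in\mathbb K^{2n+1}$ we set

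$$s=-\frac{2w}{\eta^{\mathrm T}M(t\theta)\eta},\qquad e(z)=G-a. \tag{5}$$

If $w=V(\theta)$, this choice of $s$ gives the curve zero energy.

For real $\kappa$ let $\mathcal M_\kappa$ be the set of triples with $\theta\in\Sigma$, $w=V(\theta)$ and

$$V(x)-w+a\cdot(x-\theta)+\tfrac\kappa2|x-\theta|^2\geqq0\quad\text{for all }x\in\Sigma. \tag{6}$$

On the sphere $|x-\theta|^2=-2\theta\cdot(x-\theta)$. So (6) says that $\theta$ minimizes $V(x)+(a-\kappa\theta)\cdot x$ on $\Sigma$. The sets $\mathcal M_\kappa$ are closed and definable, and they increase with $\kappa$. If $\theta^0$ minimizes $V$ on $\Sigma$, then

$$z^0=(\theta^0,\ k\theta^0,\ V(\theta^0))\in\mathcal M_k .$$

We use only triples $z=z^0+o(1)$. For these, $s=1+o(1)$, and both $G$ and $a$ equal $k\theta+o(1)$. The residual $e$ is an analytic function of $t,z,Dz,D^2z$. Since $D$ does not lower orders,

$$\operatorname{ord}\big(e(z+\Delta z)-e(z)\big)\geqq\operatorname{ord}\Delta z. \tag{7}$$

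Suppose further that $\gamma>0$, that $\Delta z=O(t^\gamma)$, and that $\theta\cdot\Delta\theta$ and $\Delta w$ are $o(t^\gamma)$. Then (5) gives $\Delta s=o(t^\gamma)$, and (4) gives $\Delta G=(D+k)(D+1)\Delta\theta+o(t^\gamma)$. That is,

$$e(z+\Delta z)-e(z)=\chi(\gamma)\Delta\theta-\Delta a+o(t^\gamma). \tag{8}$$

We call $z=z^0+o(1)$ an *approximation of order* $\gamma>0$ if $e(z)=O(t^\gamma)$ and $z\in\mathcal M_\kappa$ for some real $\kappa$ with $k\leqq\kappa<\chi(\gamma)$. Since $e(z^0)=o(1)$ and $\chi(0)=k$, the triple $z^0$ is an approximation of some positive order.

**Lemma 1.** *If $z$ is an approximation of order $\gamma$, there is an approximation $z'=z+O(t^\gamma)$ of some order $\gamma'>\gamma$.*

**Proof.** Write $\chi=\chi(\gamma)$, and let $G$ and $e$ be evaluated at $z$. Let $\theta'$ minimize $V(x)+(G-\chi\theta)\cdot x$ on $\Sigma$. Put

$$\Delta\theta=\theta'-\theta,\qquad a'=G+\chi\Delta\theta,\qquad w'=V(\theta').$$

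Since $a'-\chi\theta'=G-\chi\theta$, we have $z'=(\theta',a',w')\in\mathcal M_\chi$. Inequality (6) at $x=\theta'$ and the minimality of $\theta'$ give

$$-a\cdot\Delta\theta-\tfrac\kappa2|\Delta\theta|^2\leqq\Delta w\leqq-G\cdot\Delta\theta-\tfrac\chi2|\Delta\theta|^2.$$

Hence $|\Delta\theta|\leqq2|e|/(\chi-\kappa)=O(t^\gamma)$. Also $\Delta a=e+\chi\Delta\theta=O(t^\gamma)$.

Now $\theta\cdot\Delta\theta=-\tfrac12|\Delta\theta|^2$, and $a$ and $G$ equal $k\theta+o(1)$. The displayed inequalities therefore give $\Delta w=o(t^\gamma)$. By (8),

$$e(z')=e+\chi\Delta\theta-\Delta a+o(t^\gamma)=o(t^\gamma).$$

Any real $\gamma'$ with $\gamma<\gamma'\leqq\operatorname{ord}e(z')$ will do, because $\chi(\gamma)<\chi(\gamma')$. ∎

The orders obtained by repeating this step might converge to a finite limit. The next two lemmas allow us to pass such a limit. The derivative estimate in the first is of the kind used in [10].

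**Lemma 2.** *Let $\mathcal M\subset\mathbb K^d$ be closed and definable. Let $B_j=\{z\mid z-z_j=O(t^{\gamma_j})\}$ be a decreasing sequence of balls meeting $\mathcal M$, where $0<\gamma_j\uparrow\sigma<\infty$. Then there are an index $J$ with $2\gamma_J>\sigma$, a definable $C^1$ manifold $S\subset\mathcal M$ and a point $\zeta\in S\cap B_J$ with the following property. If $L$ is the tangent space of $S$ at $\zeta$, then $\zeta+L$ meets every $B_j$. Moreover $L$ is the graph, over a coordinate subspace, of a matrix with entries $O(1)$.*

**Proof.** Among the definable subsets of $\mathcal M$ meeting every $B_j$, take $S$ of least dimension $r$. If $S$ is split into finitely many definable pieces, one of them meets every $B_j$. If $r=0$, we may thus take $S$ to be a point, and there is nothing more to prove.

Let $r>0$. Split $S$ according to the largest Plücker coordinate of its tangent space, and then into cells. We may assume that $S$ is the graph of a $C^3$ map $f$ on an open subset $\Omega$ of a coordinate subspace. We may also assume that all first derivatives of $f$ are at most $1$ in absolute value, and that each third derivative has constant sign.

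The frontier $\bar S\setminus S$ lies in $\mathcal M$ and has dimension less than $r$, so it misses some $B_{j_0}$. Choose a rational $\beta$ with $\gamma_{j_0}<\beta<\sigma$. Choose $J$ with $2\gamma_J>\beta+\sigma$, and a point $\zeta=(u_0,f(u_0))\in S\cap B_J$.

The set $\Omega$ contains the ball $|u-u_0|<t^\beta$. Otherwise the graph over a segment from $u_0$ would end at a frontier point within $O(t^\beta)$ of $\zeta$, and this point would lie in $B_{j_0}$.

Each first derivative of $f$ is bounded on this ball, and is convex or concave along each coordinate line. Hence the second derivatives are $O(t^{-\beta})$ on the ball of half the radius. By Taylor's formula, every point of $S\cap B_J$ lies within $O(t^{2\gamma_J-\beta})=o(t^\sigma)$ of $\zeta+L$. Since $S$ meets every $B_j$, so does $\zeta+L$. ∎

**Lemma 3.** *Let $z_j$ be approximations of orders $\gamma_j\uparrow\sigma<\infty$, with $z_{j+1}-z_j=O(t^{\gamma_j})$. Then some approximation of order $\sigma$ lies in all the balls $B_j$.*

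**Proof.** We first find a common point of the balls. Apply Lemma 2 to $\mathcal M_{\kappa^*}$, where $\kappa^*=\chi(\sigma)$. For two points $z$ and $z'=z+\Delta z$ of this set, (6) gives

$$-a\cdot\Delta\theta-\tfrac{\kappa^*}2|\Delta\theta|^2\leqq\Delta w\leqq-a'\cdot\Delta\theta+\tfrac{\kappa^*}2|\Delta\theta|^2.$$

Let $z'$ tend to $z=\zeta=(\theta,a,w)$ along curves in $S$. We find that every $d=(d_\theta,d_a,d_w)\in L$ satisfies

$$\theta\cdot d_\theta=0,\qquad d_w=-a\cdot d_\theta,\qquad d_a\cdot d_\theta\leqq\kappa^*|d_\theta|^2. \tag{9}$$

Let $L_0$ be the real subspace formed by the limits at $t=0$ of the bounded vectors of $L$. Since $a=k\theta+o(1)$, we have $d_w=0$ on $L_0$. The inequality in (9) also holds there. Thus the map $d\mapsto d_a-cd_\theta$ is injective on $L_0$ for $c>\kappa^*$.

Some maximal minor of this map is therefore a nonzero polynomial in $c$, and injectivity fails for only finitely many $c$. Call $\gamma>0$ *exceptional* if injectivity fails for $c=\chi(\gamma)$. There are finitely many exceptional numbers.

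For $j\geqq J$ choose $d_j\in L$ with $\zeta+d_j\in B_j$. Since $d_j=O(t^{\gamma_J})$ and $2\gamma_J>\sigma$,

$$e(\zeta+d_j)=e(\zeta)+\mathcal Ld_j+O(t^\sigma),$$

where $\mathcal L$ is a linear differential operator in $D$ with coefficients in $\mathbb K$. The left side is $O(t^{\gamma_j})$ by (7).

Choose a lattice $\Lambda=\nu^{-1}\mathbb Z$ containing the rational exceptional numbers and all exponents occurring in $e(\zeta)$, in $\mathcal L$ and in the matrix defining $L$. Write $d_j=d_j'+d_j''$, where $d_j'$ collects the terms with exponents in $\Lambda$. Both parts belong to $L$, and $\mathcal L$ respects the splitting. Hence $\mathcal Ld_j''=O(t^{\gamma_j})$.

Suppose that $\gamma=\operatorname{ord}d_j''<\gamma_j$. By (9), formula (8) applies to $d_j''$. It shows that the leading coefficient of $d_j''$ is a nonzero vector of $L_0$ with $d_a=\chi(\gamma)d_\theta$. So $\gamma$ is rational and exceptional, contrary to $\gamma\notin\Lambda$. We conclude that $\zeta+d_j'\in B_j$ for all $j\geqq J$.

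Fix $j$ so large that $[\gamma_j,\sigma)$ contains no point of $\Lambda$. Then $d_l'-d_j'=O(t^\sigma)$ for all $l\geqq j$. Thus $z^*=\zeta+d_j'$ lies in all the balls.

Finally, let $z_j\in\mathcal M_{\kappa_j}$ with $\kappa_j<\chi(\gamma_j)$. The distance from $z^*$ to $\mathcal M_{\kappa_j}$ has order at least $\gamma_j$. These orders take only finitely many values, so one of them is at least $\sigma$. For that index, a nearest point $z\in\mathcal M_{\kappa_j}$ lies in all the balls. By (7), $e(z)=O(t^\sigma)$, and $\kappa_j<\chi(\sigma)$. ∎

Let $\widehat{\mathbb K}$ be the completion of $\mathbb K$. It is the ordered field of formal series whose rational exponents tend to infinity.

**Lemma 4.** *There are approximations $z_j$ of orders $\gamma_j\to\infty$ converging to a triple $(\theta,a,w)$ over $\widehat{\mathbb K}$, with error $O(t^{\gamma_j})$. There is also $u\in\widehat{\mathbb K}^m$ such that*

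$$G+\nabla V(\theta)=H^{\mathrm T}u,\qquad H\theta\geqq0,\qquad u\geqq0,\qquad u^{\mathrm T}H\theta=0. \tag{10}$$

*Moreover $|\theta|=1$, $a=G$, $s=1+o(1)$ and $\tfrac12s\,\eta^{\mathrm T}M(t\theta)\eta+V(\theta)=0$.*

**Proof.** Start from $z_1=z^0$. Given $z_j$ of order $\gamma_j$, let $\sigma_j$ be the supremum of the orders of approximations in $B_j$. By Lemma 1, $\sigma_j>\gamma_j$. Choose $z_{j+1}\in B_j$ of an order $\gamma_{j+1}>\gamma_j$ with $\gamma_{j+1}\geqq\min(j,\sigma_j-1/j)$.

If $\gamma_j\uparrow\sigma<\infty$, Lemmas 3 and 1 give an approximation of order greater than $\sigma$ lying in every $B_j$. This contradicts the choice of $\gamma_{j+1}$ for large $j$. Hence $\gamma_j\to\infty$, and the $z_j$ converge.

Consider one $z_j$ and omit the index. Write $\nabla V(\theta)+a=R+\alpha\theta$ with $R\cdot\theta=0$. Apply the minimality in (6) along the curves $(\theta+\varepsilon x)/|\theta+\varepsilon x|$, $x\in\mathcal H$. This gives $R\cdot x\geqq0$ for all $x\in\mathcal H$.

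The function $t'\mapsto R(t)\cdot\theta(t')$ thus has a minimum at $t'=t$, so $R\cdot\eta=0$. Also $\theta\cdot\eta=1$. The curve $y=t\theta$ has constant energy, and differentiating the energy gives $\eta\cdot(G+\nabla V(\theta))=0$. Consequently $\alpha=-\eta\cdot e$, and

$$G+\nabla V(\theta)-R=e+\alpha\theta=O(t^{\gamma_j}).$$

In the limit, $G+\nabla V(\theta)$ belongs to the polyhedral cone dual to $\mathcal H$ and is orthogonal to $\theta$. Farkas' lemma, which holds over any ordered field, gives $u$. The other assertions pass to the limit directly. ∎

For this formal solution we introduce the index sets

$$I^*=\{i\mid H_i\theta=0\},\qquad J^*=\{i\mid u_i>0\}\subset I^*,$$

and the real cones

$$T=\{\xi\mid H_i\xi\geqq0,\ i\in I^*\},\qquad \mathcal C=\{\xi\in T\mid H_i\xi=0,\ i\in J^*\}.$$

Put $g=\sum_{i\in J^*}H_i$. Let $Q_0(t)$ be the finite sum of those terms of $\nabla^2V(\theta)$ whose exponents are at most $0$.

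From now on $\theta$, $s$ and $u$ denote the finite sums obtained by keeping the exponents at most $N$, where $N$ is large. They are real functions of $t$. The curve $y=t\theta$, the time $\tau$, and $\eta$ and $G$ are formed from them. For small $t$, the signs of $H_i\theta$ and $u_i$ are those of the formal series. Moreover

$$\rho:=t^{p-1}\big(G+\nabla V(\theta)-H^{\mathrm T}u\big)=o(t^N),\qquad E(y,\dot y)=o(t^N), \tag{11}$$

and $\nabla^2V(\theta)-Q_0$ is a Puiseux series of positive order.

The letter $C$ will denote constants **independent of $N$**. All estimates are meant for $t$ below a threshold which may depend on $N$.

**Lemma 5.** *There is a real $\kappa$ such that, for small $t$,*

$$q(t,\xi):=\tfrac12\xi^{\mathrm T}Q_0(t)\xi+\tfrac\kappa2|\xi|^2+\tfrac12t^{-2p}(g\xi)^2\geqq|\xi|^2\quad\text{for all }\xi\in T.$$

**Proof.** Let $\varepsilon=t^\beta$, where $\beta$ exceeds $p$ and all the numbers $\operatorname{ord}H_i\theta$, $i\notin I^*$. Fix $j$ with $\gamma_j>2\beta+p$, and for this proof fix $N>\gamma_j$. Inequality (6) for $z_j$ implies

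$$V(x)-V(\theta)+G\cdot(x-\theta)+\tfrac{\kappa_j}2|x-\theta|^2\geqq-o(\varepsilon^2)\qquad(x\in\Sigma).$$

Let $\xi\in\mathcal C$ be a unit vector orthogonal to $\theta$. The point $x=(\theta+\varepsilon\xi)/|\theta+\varepsilon\xi|$ belongs to $\Sigma$, and $x-\theta=\varepsilon\xi+O(\varepsilon^2)$. Since $u^{\mathrm T}Hx=u^{\mathrm T}H\theta=0$, the first order terms are $o(\varepsilon^2)$ by (11). The second and third derivatives of $V$ are $O(t^{-p})$. Taylor's formula therefore gives, uniformly in $\xi$,

$$\xi^{\mathrm T}\nabla^2V(\theta)\,\xi\geqq-\kappa_j-o(1). \tag{12}$$

Next apply $D$ to the identity $\nabla U(y)=t^{p-1}(H^{\mathrm T}u-G)+\rho$. Since $Dy=t\eta$, we obtain

$$|\xi^{\mathrm T}\nabla^2V(\theta)\,\eta|\leqq C|\xi|\qquad(\xi\in\mathcal C). \tag{13}$$

Both $\eta$ and $-\eta$ lie in $\mathcal C$, and $\theta\cdot\eta=1+o(1)$. So every $\xi\in\mathcal C$ is the sum of a multiple of $\eta$ and a vector of $\mathcal C$ orthogonal to $\theta$, each of length at most $C|\xi|$. From (12) and (13) we get $\xi^{\mathrm T}Q_0\xi\geqq-C|\xi|^2$ on $\mathcal C$.

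It remains to pass from $\mathcal C$ to $T$. This step plays the part of Lemma 2 of [12]. For $\xi\in T$, let $\xi_0$ be its projection on $\mathcal C$ and put $\xi_1=\xi-\xi_0$. Then $|\xi_0|\leqq|\xi|$, and $|\xi_1|\leqq Cg\xi$ by Hoffman's bound [8]. As $\|Q_0\|=o(t^{-p})$,

$$\xi^{\mathrm T}Q_0\xi\geqq-C|\xi_0|^2-2\|Q_0\||\xi_0||\xi_1|-\|Q_0\||\xi_1|^2\geqq-C|\xi|^2-t^{-2p}(g\xi)^2 .$$

A sufficiently large $\kappa$ has the required property. ∎

The form $q$ does not depend on $N$. The last lemma provides a flow, tangent to the walls, along which $q$ changes at most like a power of $t$.

**Lemma 6.** *For small $t>0$ there is a vector field $Z(t,\xi)$ on $T$, positively homogeneous of degree one in $\xi$, such that*

$$|Z(t,\xi)-Z(t',\xi')|\leqq C\big(|\xi-\xi'|+|\xi|\,|t-t'|/t\big)\qquad(t\leqq t'\leqq2t), \tag{14}$$

$$H_iZ(t,\xi)=0\quad\text{whenever }i\in I^*\text{ and }H_i\xi=0, \tag{15}$$

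$$|\mathcal Dq|\leqq Cq,\qquad\text{where }\mathcal D=D+Z\cdot\nabla_\xi. \tag{16}$$

**Proof.** We use the existence of Lipschitz stratifications [15, Section 1] in the following form. Let $\mathcal X$ be a compact subanalytic set with finitely many given compact subanalytic subsets. There is a filtration $\mathcal X^0\subset\mathcal X^1\subset\dots\subset\mathcal X$ by closed subanalytic sets such that $\mathcal X^j\setminus\mathcal X^{j-1}$ is a smooth $j$-dimensional manifold or is empty. The components of these manifolds are the strata. Each given subset is a union of strata, and the following hold.

(i) Every Lipschitz vector field on $\mathcal X^{j-1}$ tangent to the strata extends to such a field on $\mathcal X^j$.

(ii) The orthogonal projections $\pi_\zeta$ onto the tangent spaces satisfy
$$\|\pi_\zeta-\pi_{\zeta'}\|\leqq C|\zeta-\zeta'|/\operatorname{dist}(\zeta,\mathcal X^{j-1})\qquad(\zeta,\zeta'\in\mathcal X^j\setminus\mathcal X^{j-1}).$$

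Choose an integer $c$ so large that $f(t,\xi)=t^cq(t,\xi)$ is of class $C^1$ up to $t=0$. Fix a small $\bar t>0$. Let $\mathcal X\subset\mathbb R^{n+2}$ be the union of the two sheets

$$\{(t,\ t\xi,\ 0)\}\quad\text{and}\quad\{(t,\ t\xi,\ tf(t,\xi))\},\qquad 0\leqq t\leqq\bar t,\quad \xi\in T,\quad|\xi|=1.$$

As given subsets take the origin and the parts of each sheet corresponding to the faces of $T$.

Let $e_1$ be the first coordinate vector. On the strata near the origin, apart from the origin itself, $|\pi_\zeta e_1|$ is bounded away from zero. Otherwise curve selection would give an arc in one stratum, tending to the origin, along which $\pi_\zeta e_1\to0$. But such an arc, parametrized by $t$, has a bounded velocity with first component $1$.

We construct a Lipschitz field $Y$ on $\mathcal X$, tangent to the strata, whose first component equals $t$ for small $t$. On $\mathcal X^0$ put $Y=0$. Given $Y$ on $\mathcal X^{j-1}$, extend it by (i) to a field $\tilde Y$ on $\mathcal X^j$. Put $\varphi=\psi(t)(t-\tilde Y_1)$. Here $\psi$ is a Lipschitz cut-off equal to $1$ near $0$, with support so small that $\varphi$ vanishes on $\mathcal X^{j-1}$ and the lower bound for $|\pi_\zeta e_1|$ holds on it. On $\mathcal X^j\setminus\mathcal X^{j-1}$ define

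$$Y=\tilde Y+\varphi\,\frac{\pi_\zeta e_1}{|\pi_\zeta e_1|^2}.$$

Since $\varphi$ is Lipschitz and $|\varphi(\zeta)|\leqq C\operatorname{dist}(\zeta,\mathcal X^{j-1})$, property (ii) shows that $Y$ is Lipschitz on $\mathcal X^j$. This completes the induction.

On the second sheet, tangency means that for small $t$

$$Y=\big(t,\ t\xi+tZ,\ tf+t(Df+Z\cdot\nabla_\xi f)\big),$$

with $Z=Z(t,\xi)$ tangent to the smallest face of $T$ containing $\xi$. This gives (15). Since $Y$ is Lipschitz and $Y(0)=0$, the field $Z$ is bounded and satisfies (14) on the unit sphere.

The last component of $Y$ vanishes at the point $(t,t\xi,0)$ of the first sheet, which is at distance $tf$. Hence $|Df+Z\cdot\nabla_\xi f|\leqq Cf$, and (16) follows. Extend $Z$ by homogeneity. ∎

We can now prove assertion (a). Put $\lambda=t^{k-1}$, so that

$$\frac d{d\tau}=\lambda\sqrt s\,D,\qquad|\dot y|\leqq C\lambda t,\qquad|\ddot y|\leqq C\lambda^2t.$$

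For $\xi\in T$ define

$$\ell=t^{p-1}u^{\mathrm T}H\xi\geqq0,\qquad \Phi=U(y+\xi)-U(y)-\nabla U(y)\cdot\xi+\ell+\tfrac\kappa2\lambda^2|\xi|^2 .$$

We claim that there is $b>1$, independent of $N$, such that

$$\Phi\geqq\tfrac12(\ell+\lambda^2q)\geqq\tfrac12\lambda^2|\xi|^2,\qquad|\mathcal D\Phi|\leqq C\Phi\qquad(\xi\in T,\ |\xi|\leqq t^b). \tag{17}$$

By Hoffman's bound, $\xi$ lies within $CH_i\xi$ of the face $T\cap\{H_i\xi=0\}$ for each $i\in I^*$. So (14) and (15) give $|H_iZ|\leqq CH_i\xi$. Also $|Du_i|\leqq Cu_i$. Hence $|\mathcal D\ell|\leqq C\ell$. By (16), $|\mathcal D(\lambda^2q)|\leqq C\lambda^2q$.

Since $\nabla^2U(y)=\lambda^2\nabla^2V(\theta)$, the difference $\Phi-\ell-\lambda^2q$ is the sum of three terms:

- $-\tfrac12\lambda^2t^{-2p}(g\xi)^2$;
- $\tfrac12\lambda^2\xi^{\mathrm T}(\nabla^2V(\theta)-Q_0)\xi$;
- the cubic Taylor remainder of $U$ at $y$.

The first term and its $\mathcal D$-derivative are $o(1)\ell$, provided that $b>2p+1+\operatorname{ord}u_i$ for all $i\in J^*$. The second term and its $\mathcal D$-derivative are $o(1)\lambda^2|\xi|^2$. The third term and its $\mathcal D$-derivative are $O(|\xi|^3)$, which is $o(1)\lambda^2|\xi|^2$ for $b>p$. This proves (17). We also take $b>\operatorname{ord}H_iy$ for all $i\notin I^*$.

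Let $x(\tau)$ be any motion starting at the time when $t=t_0$, and put $\xi=x-y$. Then $\xi\in T$. We consider the motion for as long as $|\xi|\leqq t^b$, so that it touches no wall with $i\notin I^*$. Define

$$X=\dot y+\lambda\sqrt s\,Z(t,\xi),\qquad\omega=\dot x-X,\qquad\mathcal E=\tfrac12\omega^{\mathrm T}M(x)\omega+\Phi .$$

The function $X$ is Lipschitz in $\tau$. For $i\in I^*$ we have $H_i\dot y=0$, so by (15), $H_iX=0$ on the support of $\mu_i$. The wall forces in (2) therefore contribute nothing to $X^{\mathrm T}M\dot x$. Consequently

$$\mathcal E-E=-X^{\mathrm T}M\dot x+\tfrac12X^{\mathrm T}MX+\Phi-U(x)$$

agrees almost everywhere with an absolutely continuous function, whose initial value is computed from $(x_0,v_0)$. Differentiating it by means of (2), and using $\dot\xi=\omega+\lambda\sqrt s\,Z$, we get

$$\frac d{d\tau}(\mathcal E-E)=\omega\cdot\big(\nabla_\xi\Phi-\nabla U(x)-M(x)\dot X-\Gamma(x)[X]\big)-\tfrac12\omega^{\mathrm T}(\partial_XM)\omega+\lambda\sqrt s\,\mathcal D\Phi. \tag{18}$$

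By the definitions of $\Phi$ and $\rho$,

$$\nabla_\xi\Phi-\nabla U(x)=M(y)\ddot y+\Gamma(y)[\dot y]-\rho+\kappa\lambda^2\xi .$$

From (14),

$$|X-\dot y|\leqq C\lambda|\xi|,\qquad|\dot X-\ddot y|\leqq C\lambda|\omega|+C\lambda^2|\xi|.$$

Hence the vector in parentheses in (18) has length at most $C\lambda|\omega|+C\lambda^2|\xi|+|\rho|$. Using (17) and $|X|\leqq C\lambda$, we see that the right side of (18) is at most $C\lambda\mathcal E+|\rho|^2/\lambda$.

Now integrate. By (3) the energy has not increased, and $\lambda\,d\tau\leqq2\,dt/t$. With (11) we obtain, almost everywhere,

$$\mathcal E(t)\leqq\mathcal E_0+\int_{t_0}^t\big(C_1\mathcal E(r)+2r^{2N+2-p}\big)\frac{dr}r, \tag{19}$$

where $\mathcal E_0$ is the value of $\mathcal E$ at the initial state. Neither $C_1$ nor $b$ depends on $N$.

We now fix a sufficiently large $N>C_1+2b+2p$. We then fix $t_1>0$ so small that all the estimates hold for $t\leqq t_1$. For an arbitrary $t_0\in(0,t_1)$ take

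$$x_0=y(t_0),\qquad v_0=\big(1-t_0^{N/2}\big)\dot y(t_0).$$

These states tend to $(0,0)$ as $t_0\to0$. They satisfy $\mathcal E_0\leqq t_0^N$, and by (11)

$$E(x_0,v_0)=o(t_0^N)-(1+o(1))\,t_0^{\,p+N/2}<0$$

for small $t_0$. Gronwall's inequality applied to (19) gives

$$\mathcal E(t)\leqq t_0^N\Big(\frac t{t_0}\Big)^{C_1}+2\int_{t_0}^t\Big(\frac tr\Big)^{C_1}r^{2N+1-p}\,dr\leqq2t^N .$$

By (17) and the continuity of $\xi$,

$$|\xi|\leqq2t^{(N+2-p)/2}\leqq\tfrac12t^b,$$

after decreasing $t_1$ independently of $t_0$ if necessary. Thus the restriction $|\xi|\leqq t^b$ is never reached, and the estimate holds up to $t=t_1$.

The time needed to go from $t_0$ to $t_1$ is finite. At its end, $|x|\geqq|y|-|\xi|>t_1/2$ for every motion from $(x_0,v_0)$. Assertion (a) holds with $\delta=t_1/2$. ∎

Since the mass matrix may depend on $x$, the theorem also covers regular nonlinear constraints.

**Corollary.** *Let $U$, $M$ and $g_1,\dots,g_m$ be real analytic near a feasible point $x^*$ of the problem*

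$$\min U(x),\qquad g_i(x)\geqq0\quad(i=1,\dots,m),$$

*with $M$ symmetric positive definite. Suppose that the gradients of the active constraints are linearly independent at $x^*$. Define motions by (2) and (3), with wall term $\sum_i\int_{[\tau_0,\tau]}\nabla g_i(x)\,d\mu_i$, where $\mu_i$ is supported on $\{g_i(x)=0\}$.*

*If $x^*$ is a Kuhn–Tucker point but not a local minimum point, it is unstable. If $x^*$ is an isolated Kuhn–Tucker point, it is a local minimum point if and only if it is stable.*

**Proof.** Take the active $g_i$ as the first coordinates of an analytic chart. The constraints become linear. The energy is unchanged, and (2) keeps its form because momentum and wall forces transform as covectors. The theorem then applies. ∎
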